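# Distances of Protograph-based and Random Spatially Coupled LDPC Codes: A Comparison and Its Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protograph-based and the random $(l,r,L)$ spatially coupled LDPC ensembles, with $r=kl$ and $M$ bits per position, are compared for $M\to\infty$. The minimum distance predicted by the ensemble-average enumerator is shown to be strictly larger for the protograph exactly when the prediction for the random ensemble is below $2M/k$. A similar advantage is proved for stopping sets below $1.44M/k$. Both apply to $l\in\{3,4\}$ and $L\ge4$. For fixed $k$ and large $l$ the order is reversed. Almost every protograph code then has minimum and stopping distance exactly $2M/k$. Almost every random code with $L\ge\ln l$ has stopping distance $(1+o(1))(M/k)\ln l$, and its minimum distance asymptotically meets the Costello bound. At any sufficiently small fixed erasure probability and for all large $l$, almost every random code has an exponentially smaller word error rate under peeling decoding than every protograph code.

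## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes have iterative decoding thresholds close to capacity [2]. They can be built in several ways from the same variable degree $l$, check degree $r=kl$, chain length $L$ and number $M$ of bits per position. Stinner and Olmos [1] compared the random $(l,r,L)$ ensemble with the protograph-based $(l,r,L)_{\mathcal P}$ ensemble on the binary erasure channel (BEC) under peeling decoding (PD). For degrees $(3,6)$ they found a clear gain for the protograph in the waterfall region, and they state an advantage in the error floor as well. Their analysis does not treat the floor, which for a given code depends on its small codewords and stopping sets.

Distances of SC-LDPC codes have mostly been studied one ensemble at a time. Linear growth in $M$ is shown in [2], [4], growth rates of particular protographs are evaluated numerically in [4], [5], and the shape of the weight spectrum is studied in [6]. We know of no earlier theorem that orders the two constructions.

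In this paper we ask whether the protograph has the better distances for all parameters. Section III compares the growth rates given by the average enumerators. The protograph wins as long as these are small, and for the minimum distance the order changes exactly at $2M/k$. The main tool is an inequality for a single check node, in the spirit of Hoeffding's comparison of unequal and equal Bernoulli trials [9]. Section IV treats the distances of typical codes for fixed $k$ and large $l$, where the random construction wins by an unbounded factor. Section V turns this into a reversal of the word error rates at small erasure probabilities.

## II. SC-LDPC Ensembles and Their Enumerators

### A. The $(l,r,L)$ and $(l,r,L)_{\mathcal P}$ ensembles

Fix integers $l\ge3$, $k\ge2$ and $L\ge1$, and let $r=kl$ and $M=kN$. Each position $i=1,\dots,L$ holds $k$ *columns* of $N$ bits. For $u=1,\dots,L+l-1$, *block* $u$ consists of $N$ check nodes with $r$ sockets each. *Window* $u$ consists of the $r$ columns at positions $u-l+1,\dots,u$, where columns outside the chain are fixed to zero. The blocks are connected independently.

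- In the $(l,r,L)$ ensemble [3], one uniform permutation matches the $rN$ bits of the window to the $rN$ sockets of the block.
- In the $(l,r,L)_{\mathcal P}$ ensemble, each column of the window is matched to the $N$ check nodes by its own uniform permutation.

A set of bits is a codeword if every check node has an even number of neighbors in it. It is a stopping set if no check node has exactly one. PD fails exactly when a nonempty stopping set is erased [10].

Let $d$ and $d^{\rm st}$ be the smallest nonzero sizes of such sets, with a subscript $\mathcal P$ for the protograph. Two full columns at one position form a codeword of every protograph code, which gives the elementary bound
$$d^{\rm st}_{\mathcal P}\le d_{\mathcal P}\le 2N. \tag{1}$$

"With high probability" (w.h.p.) refers to $N\to\infty$ with $l,k,L$ fixed. Limits in $l$ are taken afterwards. We write $h$ for the binary entropy in nats, $|\mathbf p|$ for the sum of the entries of $\mathbf p$, and $\tilde{\mathbf p}$ for the *folded* vector with entries $\min(p_j,1-p_j)$.

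### B. The cost of a block

Let $\mathcal A\subset\{0,1\}^r$ be the words of even weight when we count codewords, and the words of weight other than one when we count stopping sets. For $\mathbf p\in[0,1]^r$, let $H(\mathbf p)$ be the largest entropy of a law $\mu$ on $\mathcal A$ with mean $\mathbf p$. Define
$$T(\mathbf p)=\sum_j h(p_j)-H(\mathbf p),\qquad t(S)=T\big(\tfrac Sr\mathbf 1\big),$$
with $T=\infty$ outside the polytope $\operatorname{conv}\mathcal A$.

We use standard facts on exponential families [11, Ch. 3]. With $Z(\mathbf z)=\sum_{\mathbf b\in\mathcal A}\mathbf z^{\mathbf b}$,
$$H(\mathbf p)=\inf_{\mathbf z>0}\Big[\ln Z(\mathbf z)-\sum_jp_j\ln z_j\Big].$$
In the interior of the polytope the infimum is attained at a unique $\mathbf z$, the optimal law is $\mathbf z^{\mathbf b}/Z$, and $\partial_jH=-\ln z_j$. The function $T$ is lower semicontinuous, and continuous along segments in the polytope. The point $x\mathbf 1$ is interior for $0<x\le\frac12$, since $\frac12\mathbf 1$ is the barycenter of the even words.

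Equivalently, $T(\mathbf p)=\min_\mu D(\mu\|\pi)$, where $\pi$ is the product law with mean $\mathbf p$. For every function $f$,
$$D(\mu\|\pi)\ge \mathbb E_\mu f-\ln\mathbb E_\pi\big[e^f1_{\mathcal A}\big]. \tag{2}$$

Let $K$ be the weight of the word and $S=|\mathbf p|$, so that $\pi(K=j)\le S^j/j!$. For $0<S<1$, take $f=\frac K2\ln\frac1S$. The last expectation in (2) is at most $1+\sum_{j\ge2}S^{j/2}/j!\le1+S$. For both constraints we obtain
$$T(\mathbf p)\ge\tfrac S2\ln\tfrac1S-S, \tag{3}$$
which is trivial for $S\ge1$. Taking $f=0$ gives
$$t(S)\ge g(S):=\ln\frac{2}{1+e^{-2S}}\qquad\text{(codewords, }S\le r/2), \tag{4}$$
$$t(S)\ge S(1-S/r)^{r-1}\ge Se^{-S-1}\qquad\text{(stopping sets, }S\le\ln l). \tag{5}$$
The function $g$ is increasing and concave, with $g(0)=0$.

### C. Growth rates

In the protograph ensemble, the *profile* $\mathbf p$ of a set lists the fraction of each column that it contains, and $\mathbf p_u$ is the restriction to window $u$. In the random ensemble, a set has profile $\mathbf s$ if it has $Ns_i$ bits at position $i$, and $S_u$ is the sum of $s_i$ over window $u$. Put
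$$F_{\mathcal P}(\mathbf p)=\sum_j h(p_j)-\sum_uT(\mathbf p_u),\qquad F(\mathbf s)=\sum_ik\,h(s_i/k)-\sum_ut(S_u).$$

These are the usual enumerator exponents [2], [7]. A given set satisfies block $u$ with probability
$$\frac{\operatorname{coef}\big(Z(\mathbf z)^N,\mathbf z^{N\mathbf p_u}\big)}{\prod_{j\in\text{window }u}\binom{N}{Np_j}}\qquad\text{or}\qquad\frac{\operatorname{coef}\big(Z(z\mathbf 1)^N,z^{NS_u}\big)}{\binom{rN}{NS_u}},$$
respectively. The numerators are at most $e^{NH}$, and
$$\frac{e^{nh(a/n)}}{\sqrt{1+8\min(a,n-a)}}\le\binom na\le e^{nh(a/n)}.$$
The expected numbers of valid sets with a given profile are therefore at most
$$\operatorname{poly}(N|\tilde{\mathbf p}|)\,e^{NF_{\mathcal P}(\mathbf p)}\qquad\text{and}\qquad\operatorname{poly}(N|\mathbf s|)\,e^{NF(\mathbf s)}, \tag{6}$$
with polynomials that depend only on $l,k,L$.

The *growth rate* of an ensemble is the infimum of the weights $|\mathbf s|$, or $|\mathbf p|$, of the nonzero profiles with nonnegative exponent. We denote it by $\delta$ and $\delta_{\mathcal P}$ for codewords, and by $\sigma$ and $\sigma_{\mathcal P}$ for stopping sets.

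As in [2], the entropy can be bounded window by window. Every position lies in $l$ windows, so concavity gives
$$\sum_ik\,h(s_i/k)\le\frac1l\sum_u r\,h(S_u/r)\le\frac1l\sum_uS_u\ln\frac{er}{S_u}. \tag{7}$$
The same bound holds for $\sum_jh(p_j)$, with either $S_u=|\mathbf p_u|$ or $S_u=|\tilde{\mathbf p}_u|$.

**Lemma 1.** *Each growth rate is positive, and the infimum is attained when finite. If $x$ is smaller than the growth rate, the corresponding distance exceeds $xN$ w.h.p.*

*Proof.* By (3), (7) and $l\ge3$, there is an $\eta\in(0,1)$ such that every profile of weight $W\le\eta$ has exponent at most $-\frac W3\ln\frac1W$. By (6), the expected number of nonempty valid sets of size at most $\eta N$ is at most
$$\sum_{1\le w\le\eta N}\operatorname{poly}(w)(w/N)^{w/3}\to0.$$
The exponent is upper semicontinuous. Hence the infimum is attained, and the exponent is bounded above by a negative constant for weights in $[\eta,x]$. There are only polynomially many profiles, so (6) excludes these weights too. ∎

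## III. Comparing the Growth Rates

### A. An inequality for a single check node

Let $S_0=1+1/\sqrt5\approx1.447$.

**Lemma 2.** *Let $\mathbf p\in[0,1]^r$.*

*(a) For codewords, $T(\mathbf p)\ge T(\tilde{\mathbf p})\ge t(|\tilde{\mathbf p}|)$, and the second inequality is strict unless $\tilde{\mathbf p}$ is constant. Moreover, $t$ is nondecreasing on $[0,r/2]$ and $t(r/2)=\ln2$.*

*(b) For stopping sets, $T(\mathbf p)>t(|\mathbf p|)$ if $|\mathbf p|<S_0$ and $\mathbf p$ is not constant.*

Folding, or a bound on the weight, is necessary: for both constraints $T(1,1,0,\dots,0)=0<t(2)$.

*Proof.* *Step 1: two coordinates.* Let $\mathbf p$ be interior, with largest entry $p_1$. Label any other coordinate 2 and write
$$Z=A_0+A_1(z_1+z_2)+A_2z_1z_2,$$
where the $A_i>0$ depend on $z_3,\dots,z_r$. Then
$$p_1-p_2=\frac{A_1(z_1-z_2)}{Z},\qquad \partial_1T=\ln\frac{z_1(1-p_1)}{p_1}=\ln\frac{A_0+A_1z_2}{A_1+A_2z_2}. \tag{8}$$
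In particular $z_1$ is the largest of the $z_j$. The last fraction decreases in $z_2$ when $A_0A_2>A_1^2$. Hence
$$A_0A_2>A_1^2\ \text{ and }\ p_1>p_2\quad\Longrightarrow\quad\partial_1T>\partial_2T. \tag{9}$$

*Step 2: codewords.* Here $A_0=A_2$ and $A_0-A_1=\prod_{j\ge3}(1-z_j)$. Also $1-p_1-p_2=A_0(1-z_1z_2)/Z$.

Suppose $p_1+p_j\le1$ for all $j\ge2$. Then $z_j^2\le z_1z_j\le1$. In the last fraction of (8), the numerator minus the denominator is $\prod_{j\ge2}(1-z_j)$, so
$$\partial_1T\ge0. \tag{10}$$
Applied to constant vectors, this shows that $t$ is nondecreasing on $[0,r/2]$. The uniform law on $\mathcal A$ gives $t(r/2)=\ln 2$. If all $p_j<\frac12$, then $z_j<1$ for $j\ge2$, and so $A_0A_2>A_1^2$.

*Step 3: stopping sets.* Let $\Sigma=\sum_{j\ge3}z_j$ and $\Pi=\prod_{j\ge3}(1+z_j)\ge1+\Sigma$. Then $A_0=\Pi-\Sigma$, $A_1=\Pi-1$ and $A_2=\Pi$. If $\Sigma<\varphi:=(1+\sqrt5)/2$, then
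$$A_0A_2-A_1^2=\Pi(2-\Sigma)-1\ge1+\Sigma-\Sigma^2>0.$$

We show that $|\mathbf p|<S_0$ forces $\Sigma<\varphi$. In terms of the elementary symmetric polynomials of $\mathbf z$, we have $|\mathbf p|=\sum_{j\ge2}je_j/(1+\sum_{j\ge2}e_j)$. So $|\mathbf p|<S_0$ implies
$$(2-S_0)e_2+(3-S_0)e_3<S_0. \tag{11}$$
This remains true if we lower $z_2$ to $0$ and $z_1$ to $m=\max_{j\ge3}z_j\le\Sigma$. The new vector has sum $\Sigma+m$ and entries at most $m$. Therefore $2e_2\ge(\Sigma+m)\Sigma$ and $3e_3\ge e_2(\Sigma-m)$, and the left side of (11) is at least
$$\tfrac12\Sigma(\Sigma+m)\big[2-S_0+(1-S_0/3)(\Sigma-m)\big].$$
This expression is concave in $m\in[0,\Sigma]$. If $\Sigma\ge\varphi$, it exceeds $1.8$ at $m=0$ and is at least $\varphi^2(2-S_0)=S_0$ at $m=\Sigma$, contradicting (11).

*Step 4: levelling.* Let $\mathbf p$ be a nonconstant point of the polytope with average entry $\bar p$. Assume $\mathbf p\in[0,\frac12]^r$ for codewords and $|\mathbf p|<S_0$ for stopping sets. Lower the largest entries together and raise the smallest together, keeping the sum fixed, until $\bar p\mathbf 1$ is reached. Every point of this path is a convex combination of permutations of $\mathbf p$, so it lies in the polytope.

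Contract the path slightly towards $\bar p\mathbf 1$. The contracted path is interior, and for codewords its entries are below $\frac12$. By (9) and Steps 2 and 3, $T$ decreases along it. By continuity, $T$ is nonincreasing along the original path. On the last stretch of that path (9) applies without contraction, so the decrease is strict. This proves (b) and the second inequality in (a).

*Step 5: folding.* Let $\mathbf q=\tilde{\mathbf p}$, with largest entry $q_1$. For codewords, $T$ is invariant under reflecting an even number of coordinates. So $T(\mathbf p)$ equals $T(\mathbf q)$ or $T(\mathbf q')$, where $\mathbf q'=(1-q_1,q_2,\dots,q_r)$.

Suppose $T(\mathbf q')<\infty$. Then $\mathbf q$ is an average of odd words, so $|\mathbf q|\ge1$. The even-weight polytope consists of the points of the cube at $\ell_1$-distance at least $1$ from every odd word [12]. It contains $\mathbf q$, whose distance from any word is at least $|\mathbf q|$.

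On the segment from $\mathbf q$ to $\mathbf q'$, the first entry is the largest and its sum with any other entry is at most $1$. Both properties survive a contraction towards $\frac12\mathbf 1$. By (10) and continuity, $T(\mathbf q')\ge T(\mathbf q)$. ∎

### B. The comparison

The *shortened* protograph code is obtained by setting one prescribed bit of every column to zero. This costs at most $kL$ information bits, for any $N$.

**Theorem 1.** *For all $l\ge3$, $k\ge2$ and $L\ge1$:*

*(a) If $\delta<2$, then $\delta_{\mathcal P}>\delta$. If $\delta\ge2$, then $\delta_{\mathcal P}=2$.*

*(b) If $\sigma<S_0$, then $\sigma_{\mathcal P}>\sigma$.*

*(c) Let $x<\delta$. W.h.p., every protograph codeword of weight at most $xN$ is constant on each column. Hence the shortened code has minimum distance above $xN$ w.h.p. If $\delta>2$, then $d_{\mathcal P}=2N<d$ w.h.p.*

*Proof.* For a codeword profile $\mathbf p$, let $s_i$ be the sum of the folded entries at position $i$. Concavity of $h$ and Lemma 2(a) give
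$$F_{\mathcal P}(\mathbf p)<F(\mathbf s)\qquad\text{if }\mathbf s\ne\mathbf 0. \tag{12}$$
The inequality is strict because the first window that meets the support of $\mathbf s$ has both zero and nonzero folded entries.

(a) Two full columns at one position have $F_{\mathcal P}=0$, so $\delta_{\mathcal P}\le2$. Let $\mathbf p$ attain $\delta_{\mathcal P}$. If $\mathbf s=\mathbf 0$, then $\mathbf p$ consists of full columns. One column is not a codeword, so $\delta_{\mathcal P}=2$. Otherwise $F(\mathbf s)>0$, and this persists when $\mathbf s$ is scaled down slightly. Then $\delta<|\mathbf s|\le\delta_{\mathcal P}$. The two cases together give (a).

(b) We may assume $\sigma_{\mathcal P}<S_0$. Apply the same argument to a profile attaining $\sigma_{\mathcal P}$, with Lemma 2(b) and without folding.

(c) Take $0<\eta<\min(1,\delta_{\mathcal P})$. By (12), (6) and compactness, w.h.p. no codeword has $|\tilde{\mathbf p}|\in[\eta,x]$.

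A codeword $\mathbf c$ with $|\tilde{\mathbf p}|<\eta$ differs in fewer than $\eta N$ bits from a word $\mathbf b$ that is constant on columns. If $\mathbf b$ violated one check node, it would violate all $N$ in that block, and each changed bit repairs at most one of them. So $\mathbf b$ is a codeword. Lemma 1 applied to $\mathbf c+\mathbf b$ gives $\mathbf c=\mathbf b$ w.h.p. The remaining claims follow from (1) and Lemma 1. ∎

### C. Where the order changes

**Corollary 1.** *(a) If $l\in\{3,4\}$ and $L\ge4$, then $\delta_{\mathcal P}>\delta$ and $\sigma_{\mathcal P}>\sigma$ for every $k\ge2$.*

*(b) If $l\ge3\ln(er/2)$, then $\delta>\delta_{\mathcal P}=2$ for every $L$. For $k=2$ this holds for all $l\ge10$.*

*Proof.* (a) For codewords, put $s_i=\frac12$ on four consecutive positions. The entropy term is at least $8h(\frac14)>4.49$. For $l=3$ the six windows cost at most $6\ln2<4.16$.

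For $l=4$, consider the law that puts mass $\frac34$ on the zero word and spreads the rest evenly over the words of weight two. It gives
$$t(\tfrac12)\le\tfrac12\ln(2e)-h(\tfrac14)+\tfrac14\ln\tfrac{2r}{r-1}<\tfrac12.$$
So the seven windows cost less than $1+5\ln2<4.47$. In both cases $F>0$ at weight $2$, hence $\delta<2$.

For stopping sets, $t$ vanishes at $0$ and at $r$. At a stationary point, (8) gives $z=p/(1-p)$ with $p=S/r$. Conditioning the binomial law on $K\ne1$ then preserves its mean, which forces $S=1$. Thus
$$t\le-\ln\big(1-(1-1/r)^{r-1}\big)<0.52.$$
With $s_i=0.36$ on four consecutive positions, $F\ge8h(0.18)-7\cdot0.52>0$. Hence $\sigma\le1.44<S_0$, and Theorem 1 applies.

(b) The condition forces $l\ge10$. We claim that
$$t(S)>\tfrac S3+\tfrac S{10}\ln\tfrac2S\qquad(0<S\le2).$$
On $[\frac12,2]$, use $S\ln\frac2S\le2-S$. The concave function $g(S)-\frac S3-\frac{2-S}{10}$ is positive at both endpoints. On $(0,\frac12]$, (4) gives $t\ge0.759S$ and (3) gives $t\ge\frac S2\ln\frac2S-1.347S$. Averaging these with weights $\frac45$ and $\frac15$ proves the claim.

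It follows that $l\,t(S)>S\ln(er/S)$ on $(0,2]$. By (7), $F<0$ for $0<|\mathbf s|\le2$, so $\delta>2$. ∎

Condition (b) is nearly sharp at high rates. A single position of weight $2$ has $F\ge2\ln(k/2)-l\ln2$, so $\delta_{\mathcal P}>\delta$ whenever $l\le2.88\ln(k/2)$.

## IV. Large-degree Behavior

In this section the implied constants may depend on $k$, but not on $L$.

### A. Minimum distance

The Costello bound [8] states that there are binary time-varying convolutional codes of rate $R$ with $\nu$ state bits and free distance at least $(1-o(1))\,\nu/(-\log_2(2^{1-R}-1))$. Our ensembles have design rate tending to $R=1-1/k$ as $L\to\infty$, and their syndrome former stores $\nu=(l-1)N$ bits. The bound thus corresponds to a distance of $(1-o(1))\kappa lN$, where
$$\kappa=\frac{-1}{\log_2(2^{1/k}-1)}<0.79 .$$

**Theorem 2.** *For fixed $k$ and $l\to\infty$, we have $\delta\ge\kappa l-O(\ln^2l)$ for every $L$, and $\delta\le\kappa l+1$ for $L\ge2l$. In particular, the random code and the shortened protograph code both have minimum distance at least $(\kappa l-O(\ln^2 l))N$ w.h.p.*

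*Proof.* Let $0<|\mathbf s|\le l$, so that all $S_u\le r/2$. Call window $u$ *heavy* if $S_u>\ln l$ and *light* otherwise. Call a position *inner* if all $l$ windows containing it are heavy. Let $\mathbf s'$ be the restriction of $\mathbf s$ to the other positions.

A non-inner position of window $u$ lies in the last light window with index at most $u$, or in the first with index at least $u$. Hence $S'_u\le\min(S_u,2\ln l)$.

For $S\le\min(2\ln l,r/2)$, (4) and the concavity of $g$ give $S\le4t(S)\ln l$. Together with (3),
$$S\ln\frac{er}S\le2t(S)+(3+\ln r)S\le\theta\,l\,t(S),\qquad\theta=\frac{2+4(3+\ln r)\ln l}{l}.$$
By (7) and the monotonicity of $t$, the entropy of $\mathbf s'$ is at most $\theta\sum_ut(S_u)$. Take $l$ so large that $\theta<1$. If there is no inner position, then $F(\mathbf s)<0$.

If there are $n\ge1$ inner positions, at least $n+l-1$ windows are heavy. Let $c=(1-\theta)g(\ln l)$ and define $\lambda>0$ by $k\ln(1+e^{-\lambda})=c$. The tangent bound $h(p)\le\ln(1+e^{-\lambda})+\lambda p$ yields
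$$F(\mathbf s)\le nc+\lambda|\mathbf s|-(n+l-1)c=\lambda|\mathbf s|-(l-1)c.$$
Since $c=\ln2-O(\ln^2l/l)$, we have $c/\lambda=\kappa-O(\ln^2l/l)$. This proves the lower bound.

For the upper bound, put $s_i=k(1-2^{-1/k})\in(0.58,1)$ on $n$ consecutive positions. The tangent bound with $c=\ln2$ is then an equality. As $t\le\ln2$, we get $F\ge0$ once $|\mathbf s|\ge\kappa(l-1)$, which takes $n\le2l$ positions.

The statements on distances follow from Lemma 1 and Theorem 1(c). ∎

### B. Stopping distance

Shortening removes the limit (1) on the minimum distance. It does not remove the limit on the stopping distance.

**Theorem 3.** *(a) There is an absolute constant $C_0$ such that $d^{\rm st}_{\mathcal P}=2N$ w.h.p. whenever $l\ge C_0\ln r$.*

*(b) For all $l,k$ and $L\ge3$, the shortened protograph code has stopping distance at most $2N+4l$ w.h.p.*

*(c) For all $l,k,L$, we have $\sigma\ge\ln\dfrac{l-2}{e(3+\ln r)}$. For fixed $k$, large $l$ and $L\ge\ln l$, w.h.p.*
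$$d^{\rm st}=\big(\ln l+O(\ln\ln l)\big)N.$$

*Proof of (a).* Consider one window with $|\mathbf p|\le2$ and $T(\mathbf p)<\infty$. Let $\mathbf q=\tilde{\mathbf p}$ and $V=|\mathbf q|\le2$. We show that
$$T(\mathbf p)\ge\frac V{128}\qquad\text{and}\qquad T(\mathbf p)\ge\frac V4\ln\frac1V-V. \tag{13}$$

Let $B=\{j:p_j>\frac12\}$, so $|B|\le3$. Call a coordinate of a word *flipped* if it differs from the indicator of $B$. Under both $\mu$ and $\pi$, coordinate $j$ is flipped with probability $q_j$. The condition $|\mathbf p|\le2$ gives $\sum_Bq_j\ge V/2$ if $|B|=2$, and $\sum_Bq_j\ge1$ if $|B|=3$. In the latter case the pairwise products of the $q_j$, $j\in B$, sum to at least $\frac14$.

We have $\prod_j(1-q_j)\ge4^{-V}\ge\frac1{16}$. So $16\,\pi(K=1)$ is at least $V$, $1$, $V/2$ or $\frac14$ for $|B|=0,1,2,3$. Each of these is at least $V/8$, and (2) with $f=0$ gives the first bound.

For the second bound we may assume $0<V<1$. This excludes $|B|=3$. It also excludes $|B|=1$, where every allowed word has a flip. Let $K'$ be the number of flips. An allowed word cannot have a single flip if $|B|=0$, and cannot have a single flip located in $B$ if $|B|=2$. Hence $\mathbb E_\mu[K'1_{K'\ge2}]\ge V/2$. Apply (2) with $f=\frac12K'1_{K'\ge2}\ln\frac1V$. As in (3), $\mathbb E_\pi e^f\le1+V$, and (13) follows.

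Choose $C_0$ so that $(l-8)/128\ge8+\ln(4er)$. Adding $l-8$ times the first bound to $8$ times the second gives
$$l\,T(\mathbf p)\ge V\ln\frac{er}V+V\ln\frac4V.$$
Now take a profile of the whole chain with weight at most $2$ and folded weight $v/N$. By (7), $NF_{\mathcal P}\le-v\ln(4N/v)$. By (6), the expected number of such stopping sets with $v\ge1$ is at most
$$\sum_{1\le v\le2N}\operatorname{poly}(v)\,(v/4N)^v\to0.$$
A nonempty stopping set with $v=0$ contains at least two full columns.

*Proof of (b).* Take two columns at position $2$ and remove their two shortened bits. W.h.p. these bits share no check node. Then $2l$ check nodes in blocks $2,\dots,l+1$ are left with one neighbor in the set, and all others in these blocks keep two.

For each such check node in a block $u>2$, add its neighbor in the first column of position $3$. Add also the bit of the second column of position $3$ that shares this neighbor's check node in block $l+2$. For $u=2$, do the same with position $1$ and block $1$. The result is a stopping set. Each of the at most $4l$ added bits is uniform in its column, so w.h.p. none of them is shortened.

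*Proof of (c).* By (3) and (5), for $S\le\ln l$,
$$l\,t(S)\ge S\ln\tfrac1S-2S+(l-2)Se^{-S-1}.$$
This exceeds $S\ln(er/S)$ when $(l-2)e^{-S-1}>3+\ln r$, and (7) gives the bound on $\sigma$. Lemma 1 then gives the lower bound on $d^{\rm st}$.

For the upper bound, let $J$ and $n$ be the smallest even integers with $J\ge16\ln\ln l$ and $kn\ge\ln l+4J$. For large $l$ we have $4J\le n\le\min(l,L)$. Erase positions $1,\dots,n$ completely. It suffices to show that PD fails w.h.p., since then $d^{\rm st}\le knN$.

Suppose PD succeeds. Stop it when, for the first time, it has recovered $\frac32JN$ bits in the left half or in the right half of these positions. Let $\mathcal D$ be the set recovered so far. Each bit of $\mathcal D$ was recovered by its own check node, which now has no erased neighbor.

Call block $u$ *central* if $J<u<n+l-J$. Each half meets only $J$ blocks that are not central. Hence at least $m=JN/2$ check nodes in central blocks have no erased neighbor.

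Fix a candidate $\mathcal D$, and let $NS_u$ count the bits of window $u$ that remain erased. A central window contains $j>J$ of the positions $1,\dots,n$.

- If $j\le n/2$, it meets only one half, so $S_u\ge kj-\frac32J\ge j/2$.
- If $j>n/2$, then $S_u\ge kj-3J\ge j/2$.

Each $j<n$ occurs for two windows. The value $j=n$ occurs for at most $l$ windows, which have $S_u\ge\ln l+J$. Therefore
$$\Lambda:=\sum_{u\text{ central}}e^{-S_u}\le2\sum_{j>J}e^{-j/2}+e^{-J}\le5e^{-J/2}.$$

Any $a$ given check nodes of block $u$ all miss the erased bits with probability at most $(1-S_u/r)^{ra}\le e^{-aS_u}$, and the blocks are independent. So, for large $l$, there are $m$ such check nodes with probability at most
$$\frac{(N\Lambda)^m}{m!}\le\Big(\frac{2e\Lambda}J\Big)^{JN/2}\le e^{-J^2N/4}.$$
There are at most $(kn)^{3JN}$ candidates $\mathcal D$, and $3\ln(kn)<J/4$ for large $l$. The union bound tends to zero. ∎

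## V. Performance Comparison

Let $P_B(\epsilon)$ be the word error rate of a given code under PD on the BEC with erasure probability $\epsilon$. By (1), every protograph code has
$$P_B(\epsilon)\ge\epsilon^{2N}. \tag{14}$$
A union bound over all stopping sets of the random code beats (14) only for erasure probabilities that shrink with $l$. We avoid this by counting only the left ends of the stopping sets.

**Theorem 4.** *For every $k\ge2$ and $w>2$ there are constants $C$ and $l_0$, depending only on $k$ and $w$, with the following property. For all $l\ge l_0$ and all $L$, a code from the $(l,r,L)$ ensemble satisfies w.h.p.*
$$P_B(\epsilon)\le(C\epsilon^w)^N\qquad\text{for all }\epsilon\in[0,1].$$

*Proof.* By Theorem 3(c), we can choose $l_0$ so that $\sigma>w$ and $\ln l\ge w+k$. W.h.p. every nonempty stopping set then has at least $wN$ bits.

Cut such a set after the first position $m$ at which its cumulative size reaches $wN$. The resulting *prefix* has weight in $[w,w+k]$ and satisfies the constraints of all blocks $u\le m$. As in (6), the expected number of sets with these properties and with profile $\mathbf s$ is at most $\operatorname{poly}(N)e^{NE}$, where
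$$E=\sum_{i\le m}k\,h(s_i/k)-\sum_{u\le m}t(S_u).$$

Let $a=(w+k+3)/2$ and $\psi(x)=\frac x2\ln\frac1x-ax$. We claim that $t(S)\ge\psi(x)$ for $0\le x\le S\le w+k$. The function $\psi$ increases up to $x_0=e^{-w-k-4}$, where it takes its maximum $x_0/2$. There are three cases.

- If $S\le x_0$, then (3) gives $t(S)\ge\psi(S)\ge\psi(x)$.
- If $x_0\le S\le e^{-3}$, then (3) gives $t(S)\ge S/2\ge x_0/2$.
- If $S\ge e^{-3}$, then (5) gives $t(S)\ge x_0$.

Put $x_u=s_{u-1}+s_u$, with $s_0=s_{m+1}=0$. By concavity,
$$\sum_{i\le m}k\,h(s_i/k)\le\sum_{u\le m+1}k\,h\Big(\frac{x_u}{2k}\Big)\le k\ln2+\sum_{u\le m}\frac{x_u}2\ln\frac{2ek}{x_u}.$$
Since $x_u\le S_u$ and $\sum_ux_u\le2(w+k)$, the claim gives
$$E\le k\ln2+(w+k)\big(\ln(2ek)+2a\big)=:E_0 .$$
By Markov's inequality, there are w.h.p. at most $e^{(E_0+1)N}$ prefixes. PD can fail only if one of them is erased, and each is erased with probability at most $\epsilon^{wN}$. Take $C=e^{E_0+1}$. ∎

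Take $w=3$ and fix $0<\epsilon<1/C$. For all large $l$ and every $L$, almost every random code has a word error rate at most $(C\epsilon)^N$ times that of the best protograph code. The threshold of the uncoupled $(l,kl)$ ensemble tends to zero as $l$ grows [2]. The reversal therefore extends to erasure probabilities above that threshold, where decoding relies on the coupling.

## VI. Conclusion & Outlook

The protograph construction has the larger distance growth rates at small degrees, including the $(3,6)$ case of [1]. Its distances cannot exceed $2M/k$, and at large degrees the random construction overtakes it in both distances and in the word error rate at small erasure probabilities. This does not conflict with the waterfall gain of [1], which concerns small degrees near the threshold.

The comparison at small degrees is between growth rates of average enumerators. These bound the typical distances from below, and we have not shown that they are tight. For stopping sets, the range $S_0\le\sigma\le2$ remains undecided. It would also be useful to know the smallest degrees at which the reversals occur, since our sufficient conditions are not optimized.
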